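\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MGIG}{\mathrm{MGIG}}
\newcommand{\calT}{\mathcal T}
\newcommand{\calP}{\mathcal P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calR}{\mathcal R}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{An extended Thorin--Bondesson theorem for matrix ensembles and free Gibbs distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
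Every hyperbolically completely monotone (HCM) probability density is a
generalized gamma convolution, and hence infinitely divisible. We extend
this theorem of Bondesson to random matrices. For a beta ensemble on the
positive half-line with an HCM weight, of any size and any positive Dyson
index, the trace is a generalized gamma convolution and the first diagonal
entry has an HCM density. We deduce that the free Gibbs law of a confining
potential $V$ is free regular, and so freely infinitely divisible, whenever
$xV'(x)$ is operator monotone. Its free L\'evy measure is a limit of Thorin
measures. If $V$ is real analytic and $xV'(x)$ is nondecreasing, operator
monotonicity is also necessary for free regularity to persist when $V$ is
multiplied by a constant and a Laguerre potential is added. Finally, for real
symmetric generalized inverse Gaussian matrices with scalar parameters, the
extended Matsumoto--Yor map couples the laws for all values of one parameter.
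We show that the trace of the resulting process is an integral of a single
gamma random measure.
\end{abstract}

\section{Introduction}

The generalized inverse Gaussian (GIG) law has two well-known properties
that survive in free probability. One is the Matsumoto--Yor property. Its
two-parameter form \citep{CroydonSasada} was extended to matrices by
\citet{LetacWesolowski} and \citet{LPW}, and \citet{NasuSakuma} derived the
free version from the matrix one. The other is infinite divisibility
\citep{Grosswald,BNH}. Classically this is a case of a general theorem,
which grew out of the work of Thorin: every hyperbolically completely
monotone (HCM) density is a generalized gamma convolution
\citep{Bondesson}. The free GIG law is freely infinitely divisible
\citep{HasebeSzpojankowski}, and so are the free log-normal and free beta
prime laws \citep{SakumaYoshida,Yoshida}. These results rest on explicit
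transforms. To our knowledge, neither a general theorem of which they are
cases nor a matrix statement lying between the classical and free ones was
known. The matrix itself cannot be expected to be infinitely divisible,
since the Wishart law is not. In particular, the matrix gamma convolutions
of \citet{PerezAbreuStelzer} form a different class.

We supply both. For every HCM weight, every size and every positive Dyson
index, the trace of the corresponding ensemble is a generalized gamma
convolution, and the first diagonal entry has an HCM density
(Theorem~\ref{thm:main}). The Thorin measure of this entry converges, after
rescaling and inversion, to a free L\'evy measure. It follows that the free
Gibbs law of a confining potential $V$ is freely infinitely divisible
whenever $e^{-V}$ is HCM. For real analytic potentials with $xV'(x)$
nondecreasing we also prove a converse (Theorem~\ref{thm:free}).

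The method is suggested by the reciprocal form of the Matsumoto--Yor map
used by Nasu and Sakuma. Its second component,
\[
 Y\longmapsto X^{-1}+(\beta-\alpha)(\alpha X+Y)^{-1},
\]
is a Markov step that preserves a matrix GIG law with parameter $\beta$,
while the law of the noise $X$ does not involve $\beta$. Iterating it with
common noise therefore gives a random analytic function of $\beta$. For a
general HCM weight we replace this exact step by a Langevin dynamics whose
steps preserve half-planes. In the last section we return to the exact step.
For real symmetric GIG matrices, the Yang--Baxter structure then determines
the joint law of the traces for all $\beta$ (Theorem~\ref{thm:my}).

\section{The gamma convolution property}

A Stieltjes function is a finite function on $(0,\infty)$ of the form
$a+\int_{[0,\infty)}(z+t)^{-1}\tau(\dd t)$, with $a\ge0$ and $\tau$ a positive
measure. A function $f\ge0$ on $(0,\infty)$ is operator monotone if and only
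if $f(z)/z$ is a Stieltjes function. Both classes are closed under finite
pointwise limits \citep[Chapters~2, 6, 7 and~12]{SSV}.
A law on $[0,\infty)$ is a \emph{generalized gamma convolution} (GGC) if its
Laplace transform $L$ is such that $-L'/L$ is a Stieltjes function. The
corresponding $\tau$ is its \emph{Thorin measure}. These laws are the weak
limits of finite convolutions of gamma laws. They are infinitely divisible,
self-decomposable and unimodal.

A function $w\colon(0,\infty)\to(0,\infty)$ is \emph{HCM} if, for each $x>0$,
the product $w(xy)w(x/y)$ is a completely monotone function of $y+y^{-1}$.
By the canonical representation in \citet[Chapter~5]{Bondesson} and
Loewner's theorem, this is equivalent to each of the following conditions.
\begin{enumerate}
\item[(a)] The function $-xw'(x)/w(x)$ is operator monotone on $(0,\infty)$.
\item[(b)] The function $w$ is a locally uniform limit of \emph{elementary
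weights}
\begin{equation}\label{eq:elementary}
 Cx^a\prod_{j=1}^{l}(1+t_jx)^{-s_j},\qquad a\in\mathbb R,\quad C,s_j,t_j>0.
\end{equation}
\end{enumerate}
The class is closed under products, positive powers, the substitution
$x\mapsto1/x$, and positive finite pointwise limits. By (a), the function
$\log w(e^u)$ is concave. Also by (a), a law is a GGC exactly when its Laplace
transform is HCM.

For $N\ge1$ and $\theta>0$, the \emph{ensemble with weight $w$} is the law on
$(0,\infty)^N$ with density proportional to
\begin{equation}\label{eq:ensemble}
 \prod_{i=1}^Nw(x_i)\,|\Delta(x)|^{2\theta},\qquad
 \Delta(x)=\prod_{i<j}(x_i-x_j).
\end{equation}
The Dyson index is $2\theta$. Let $(q_1,\dots,q_N)$ be independent of $x$,
with the Dirichlet law of parameters $(\theta,\dots,\theta)$, and put
\[
 T=q_1x_1+\dots+q_Nx_N.
\]
For $\theta=1/2,1,2$, the $x_i$ are the eigenvalues of a real, complex or
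quaternionic positive definite matrix $X$ with density proportional to
$\prod_iw(x_i)$, and $T$ has the law of $X_{11}$. For general $\theta$, it
is the first diagonal entry of the tridiagonal model.

\begin{theorem}\label{thm:main}
Let $N\ge1$ and $\theta>0$, and let $w$ be HCM.
\begin{enumerate}
\item[(i)] If $v$ is HCM and
\begin{equation}\label{eq:Z}
 Z(z)=\int_{(0,\infty)^N}\prod_{i=1}^Nv(zx_i)w(x_i)\,|\Delta(x)|^{2\theta}\,\dd x
\end{equation}
is finite for all $z>0$, then $Z$ is HCM.
\item[(ii)] If \eqref{eq:ensemble} is integrable, then $\sum_ix_i$ and
$\sum_ix_i^{-1}$ have GGC laws.
\item[(iii)] If \eqref{eq:ensemble} is integrable, then $T$ has an HCM
density. In particular, its law is a GGC.
\end{enumerate}
\end{theorem}

For $N=1$, part (ii) is Bondesson's theorem, and part (i) is his result
that multiplicative convolution preserves the HCM property.

\begin{remark}
The GIG, Kummer and generalized beta prime weights in
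\citet[Theorem~1.1]{SasadaUozumi} are all HCM, so the theorem applies to the
whole Yang--Baxter hierarchy. For the Laguerre weight, $\sum_ix_i^{-1}$ is a
multiple of the Wigner time delay of an ideally coupled chaotic cavity
\citep{BFB}, whose law is thus self-decomposable and unimodal.
By (a), an HCM function extends holomorphically and without zeros to
$\mathbb C\setminus(-\infty,0]$, so part (i) is also a theorem of Lee--Yang
type. For example, take $\theta=1$, $v(x)=e^{-x}$ and
$w(x)=x^{\kappa-1}e^{-1/x}$. Then, for all $N$ and all real $\kappa$, the
determinant of Macdonald functions
$\det[K_{\kappa+i+j}(\zeta)]_{0\le i,j<N}$ has no zero in
$\operatorname{Re}\zeta>0$.
\end{remark}

Call $V\in C^1(0,\infty)$ \emph{confining} if $V(x)-2\log(1+x)\to\infty$ as
$x\to0$ and as $x\to\infty$. The \emph{free Gibbs law} $\mu_V$ is the unique
probability measure minimizing
\[
 \int V\,\dd\mu-\iint\log|x-y|\,\mu(\dd x)\mu(\dd y).
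\]
It has compact support in $(0,\infty)$ \citep[Theorem~I.1.3]{SaffTotik}.
Write $G_\mu(\zeta)=\int(\zeta-x)^{-1}\mu(\dd x)$, and define $R_\mu$ by
$R_\mu(G_\mu(\zeta))+1/G_\mu(\zeta)=\zeta$. A law $\mu$ is \emph{free regular} if
\begin{equation}\label{eq:regular}
 R_\mu(-s)=a+\int_{(0,\infty)}\frac{t}{1+st}\,\nu(\dd t)
\end{equation}
for small $s>0$, where $a\ge0$ and $\int\min\{1,t\}\,\nu(\dd t)<\infty$.
Such a law is freely infinitely divisible, with free L\'evy measure $\nu$,
and all its free convolution powers are carried by $[0,\infty)$ \citep{AHS}.

\begin{theorem}\label{thm:free}
Let $V$ be confining.
\begin{enumerate}
\item[(i)] If $xV'(x)$ is operator monotone, that is, if $e^{-V}$ is HCM, then
$\mu_V$ is free regular. Let $\tau_N$ be the Thorin measure of $T$ for
$\theta=1$ and $w=e^{-NV}$. The image of $N^{-1}\tau_N$ under $t\mapsto N/t$
converges vaguely on $(0,\infty)$ to the free L\'evy measure of $\mu_V$.
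\item[(ii)] Suppose that $V$ is real analytic and $xV'(x)$ is nondecreasing.
Then $e^{-V}$ is HCM if and only if the free Gibbs law of
$cV(x)+px-\kappa\log x$ is free regular for all $c\ge1$ and $p,\kappa>0$.
\end{enumerate}
\end{theorem}

The choice $V(x)=px+q/x+(1-\kappa)\log x$ gives the free GIG law
\citep{Feral}. More generally, part (i) covers every confining potential
that is a real multiple of $\log x$ plus a nonnegative combination of
$(\log x)^2$, of functions $\log(1+tx)$ with $t>0$, and of powers $x^r$ with
$|r|\le1$.

\section{Proof by holomorphic coupling}

We realize the laws for all values of $z$ by one dynamics with common
noise. The pattern is that of the proof of the FKG inequality by
\citet{Holley}, with preservation of half-planes in place of preservation
of order.

Throughout this section, $K$ ranges over the half-planes
$\{\zeta:\operatorname{Re}(e^{-i\omega}\zeta)>0\}$ with $|\omega|<\pi/2$.
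Each is a convex cone containing $(0,\infty)$, and $\zeta\mapsto1/\zeta$
permutes them. Let $\calP_n$ be the set of holomorphic functions $F$ on
$\bigcup_KK^n$ that map $K^n$ into the closure of $K$, for every $K$.
We use the following facts.
\begin{itemize}
\item The set $\calP_n$ is a convex cone. It contains the positive constants,
the coordinates, and $\zeta_1\zeta_2/(\zeta_1+\zeta_2)$. Its elements are
nonnegative on $(0,\infty)^n$.
\item A nonzero element maps $K^n$ into $K$, by the open mapping theorem.
Hence nonzero elements can be substituted into one another.
\item By the Schwarz lemma, $|F(\zeta)|\le C_\zeta F(1,\dots,1)$, with $C_\zeta$
locally bounded and independent of $F$. Hence $\calP_n$ is closed under
mixtures that are finite at $(1,\dots,1)$ and, by Montel's theorem, under
finite pointwise limits on $(0,\infty)^n$.
\item An element of $\calP_1$ has nonnegative imaginary part in the upper
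half-plane, so it is operator monotone. In particular, elements of $\calP_n$
are nondecreasing in each variable on $(0,\infty)^n$.
\end{itemize}
The negative of a Stieltjes function is operator monotone. Therefore, for a
positive $C^1$ function $g$,
\begin{equation}\label{eq:criterion}
 \frac{zg'(z)}{g(z)}=c+\frac{f(z)}z\quad\text{with } c\in\mathbb R,\ f\in\calP_1
 \qquad\Longrightarrow\qquad g\text{ is HCM}.
\end{equation}

\begin{lemma}\label{lem:flow}
Let $F_1,\dots,F_n\in\calP_{1+n}$ satisfy $F_i(z,y)\le Cy_i$ for positive
arguments, and let $\xi$ be a continuous path in $\mathbb R^n$ with $\xi(0)=0$.
Let $y_i(t)=e^{u_i(t)}$, where
\[
 u_i(t)=u_i(0)+\xi_i(t)+\int_0^t\frac{F_i(z,y(s))}{y_i(s)}\,\dd s.
\]
Then each $y_i(t)$ belongs to $\calP_{1+n}$ as a function of $(z,y(0))$.
\end{lemma}

\begin{proof}
The drift is smooth and bounded, so there is a unique global solution. The
equation is equivalent to
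\[
 y_i(t)=e^{\xi_i(t)}\Bigl(y_i(0)+\int_0^te^{-\xi_i(s)}F_i(z,y(s))\,\dd s\Bigr).
\]
Start the Picard iteration at $e^{\xi_i(t)}y_i(0)$. Every iterate belongs to
$\calP_{1+n}$. Since the $F_i$ are nonnegative and nondecreasing, the iterates
increase for positive arguments and stay below the solution. Their limit
solves the equation, so it is the solution.
\end{proof}

A polynomial is \emph{stable} if it does not vanish when all its variables
lie in the open upper half-plane. The next proposition will give part (iii)
of Theorem~\ref{thm:main}. For affine $Q_j$ it belongs to the theory of
multivariate HCM densities in \citet{Bondesson}.

\begin{proposition}\label{prop:stable}
Let $Q_1,\dots,Q_l$ be stable polynomials in $x_0,\dots,x_n$ with nonnegative
coefficients, let $s_j>0$, and let $a_i\in\mathbb R$. If
\[
 g(x_0)=\int_{(0,\infty)^n}\prod_{i=0}^nx_i^{a_i}
        \prod_{j=1}^lQ_j(x_0,\dots,x_n)^{-s_j}\,\dd x_1\cdots\dd x_n
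\]
is finite for one $x_0>0$, then $g$ is finite everywhere and HCM.
\end{proposition}

\begin{proof}
For positive arguments, $0\le x_i\partial_iQ_j/Q_j\le\deg Q_j$. Thus $g$ is
finite everywhere and may be differentiated under the integral sign.

The homogenization of a stable polynomial with nonnegative coefficients is
stable \citep[Theorem~4.5]{BBL}. After a rotation, and since $1\in K$, this
shows that $Q_j$ has no zero in any $K^{1+n}$. Fix $x\in K^{1+n}$. The roots
$r$ of $Q_j$ as a polynomial in $x_i$ lie outside $K$, so $x_i-r\in K$.
Since $\partial_iQ_j/Q_j=\sum_r(x_i-r)^{-1}$, we obtain
\[
 F_i(z,y):=\sum_js_j\frac{\partial_iQ_j}{Q_j}
 \Bigl(\frac1z,\frac1{y_1},\dots,\frac1{y_n}\Bigr)\in\calP_{1+n},
 \qquad0\le i\le n.
\]
Moreover, $F_0\le Cz$ and $F_i\le Cy_i$ for $i\ge1$.

Put $x_0=1/z$ and $x_i=1/y_i=e^{-u_i}$. After normalization, the integrand
becomes a probability density $\pi_z(u)$ on $\mathbb R^n$, with
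$\partial_i\log\pi_z=-a_i-1+F_i/y_i$. Consider
\[
 \dd u=\nabla\log\pi_z(u)\,\dd t+\sqrt2\,\dd B,\qquad u(0)=0.
\]
This nondegenerate diffusion has a smooth bounded drift and the invariant
probability $\pi_z$, so its law converges to $\pi_z$.
By Lemma~\ref{lem:flow}, the function $z\mapsto\E F_0(z,e^{u(t)})$ is in
$\calP_1$. So is its limit $f(z)=\int F_0(z,e^u)\pi_z(u)\,\dd u$. Finally,
\[
 z\frac{\dd}{\dd z}\log g(1/z)=-a_0+\frac{f(z)}z.
\]
By \eqref{eq:criterion}, $g(1/z)$ is HCM, and hence so is $g$.
\end{proof}

For the trace we have to keep the Vandermonde factor. On the chamber
$\calC=\{u_1>\dots>u_N\}$, define the convex function
\[
 \Psi(u)=-2\theta\sum_{i<j}\log\sinh\frac{u_i-u_j}2 .
\]
It tends to $+\infty$ at the boundary, and $\Psi(u)\ge-C|u|$. Both $\Psi$ and
$|\nabla\Psi|$ are nonincreasing along the flow $\dot u=-\nabla\Psi(u)$, which
therefore exists in $\calC$ for all positive times. Let $e_k$ denote the
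elementary symmetric polynomials. For $y\in\mathbb C^N$ and $\eps>0$, let
$\calR_\eps y$ be the unordered $N$-tuple given by
\[
 e_k(\calR_\eps y)=\exp\{\eps\theta k(N-k)\}\,e_k(y),\qquad1\le k\le N.
\]

\begin{lemma}\label{lem:repulsion}
In the variables $y_i=e^{u_i}$, the flow of $-\nabla\Psi$ at time $\eps$ is
$\calR_\eps$. If $H\in\calP_{1+N}$ is symmetric in its last $N$ variables,
then $H(z,\calR_\eps y)$ has the same properties.
\end{lemma}

\begin{proof}
The flow is $\dot u_i=\theta\sum_{j\ne i}(y_i+y_j)/(y_i-y_j)$. Let $y^{ij}$ be
$y$ with the coordinates $i,j$ removed. Since
$(y_i\partial_i-y_j\partial_j)e_k=(y_i-y_j)e_{k-1}(y^{ij})$,
\[
 \dot e_k=\theta\sum_{i<j}(y_i+y_j)e_{k-1}(y^{ij})=\theta k(N-k)e_k.
\]
This proves the first assertion. By continuity, and because $e_N$ is
preserved, all entries of $\calR_\eps(1,\dots,1)$ are positive.

The Schur--Szeg\H{o} composition theorem \citep[Section~3.4]{RS} states the
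following. If $e_k(y'')=e_k(y)e_k(y')/\binom Nk$ for all $k$, all entries of $y$
lie in a half-plane, and those of $y'$ are nonzero, then each entry of $y''$
is the product of an entry of $y'$ and a point of that half-plane. Taking
$y'=\calR_\eps(1,\dots,1)$, we see that $\calR_\eps$ preserves each $K^N$.
A symmetric holomorphic function on $K^N$ is a holomorphic function of
$e_1,\dots,e_N$, and the second assertion follows.
\end{proof}

We alternate this flow with independent one-particle diffusions. The
convergence estimate below is of a kind familiar for Langevin algorithms
with convex potentials \citep{DMM}. It does not require the absence of
collisions, and so it covers all $\theta>0$.

\begin{lemma}\label{lem:scheme}
Let $W$ be smooth, with $W'$ bounded and strictly increasing, and suppose that
$\pi(u)\propto\exp\{-\Psi(u)-\sum_iW(u_i)\}$ is a probability density on
$\calC$. Fix $u^0\in\calC$, let $m\in\mathbb N$, and put $\eps=1/m$. Define a
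right-continuous process $\hat u$ with $\hat u(0)=u^0$ as follows. Between
multiples of $\eps$ it solves
\[
 \dd\hat u_i=-W'(\hat u_i)\,\dd t+\sqrt2\,\dd B_i .
\]
At each positive multiple of $\eps$, its coordinates are sorted decreasingly
and the time-$\eps$ flow of $-\nabla\Psi$ is applied. Then the average of the
laws of $\hat u(k\eps)$ over $0\le k<m^2$ converges weakly to $\pi$ as
$m\to\infty$.
\end{lemma}

\begin{proof}
The coordinates are almost surely distinct before sorting, so $\hat u$ is well
defined. Constants below do not depend on $m$.

An integrable log-concave function decays exponentially. Write
$\pi=\tilde\pi\prod_{i<j}(1-e^{u_j-u_i})^{2\theta}$. The function
$\log\tilde\pi$ is Lipschitz on $\calC$, so $\tilde\pi(u)\le C\pi(u+u^0)$. Hence
\[
 \pi(u)\le Ce^{-c|u|}\prod_{i<j}\min\{1,u_i-u_j\}^{2\theta}.
\]
It follows that $\Psi\in L^1(\pi)$ and $\nabla\Psi\in L^{1+\theta}(\pi)$.
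Extended by zero, $\pi$ lies in $W^{1,1}(\mathbb R^N)$. It is therefore a
stationary weak solution of the Fokker--Planck equation with drift
$\nabla\log\pi\in L^1(\pi)$. By the superposition principle
\citep[Theorem~2.5]{Trevisan}, a weakly continuous probability solution with
integrable coefficients is the family of marginals of a solution of the
martingale problem. Thus there are a process $u$ and a Brownian motion $B$
with
\[
 \dd u=\nabla\log\pi(u)\,\dd t+\sqrt2\,\dd B,\qquad u(t)\sim\pi
 \quad(0\le t\le m).
\]
Drive $\hat u$ by this Brownian motion, and put
\[
 d(t)=\tfrac12|u(t)-\hat u(t)|^2,\qquad
 D(t)=\sum_i\bigl(W'(u_i(t))-W'(\hat u_i(t))\bigr)\bigl(u_i(t)-\hat u_i(t)\bigr)\ge0.
\]
Write $[t]=\eps\lfloor t/\eps\rfloor$ and
$h(t)=|\nabla\Psi(u(t))|\,|\hat u(t)-\hat u([t])|$. Between jumps, $d$ is
absolutely continuous, and convexity gives
\[
 d'(t)=-D(t)+\langle\nabla\Psi(u(t)),\hat u(t)-u(t)\rangle
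 \le-D(t)+\Psi(\hat u([t]))-\Psi(u(t))+h(t).
\]
Sorting does not increase the distance to a point $b\in\calC$. Along a
trajectory $a(s)$, $0\le s\le\eps$, of $-\nabla\Psi$, we have
\[
 \frac12\frac{\dd}{\dd s}|a(s)-b|^2\le\Psi(b)-\Psi(a(s))\le\Psi(b)-\Psi(a(\eps)).
\]
So the jump of $d$ at $k\eps$ is at most
$\eps\Psi(u(k\eps))-\eps\Psi(\hat u(k\eps))$. When we add these inequalities,
the terms containing $\Psi(\hat u)$ telescope:
\begin{align*}
 d(m)+\int_0^mD\,\dd t\le{}&d(0)+\eps\Psi(u^0)-\eps\Psi(\hat u(m))+\int_0^mh\,\dd t\\
 &+\eps\sum_{k=1}^{m^2}\Psi(u(k\eps))-\int_0^m\Psi(u(t))\,\dd t .
\end{align*}
The last line has expectation zero. The bound $\Psi(u)\ge-C|u|$ gives
$-\eps\Psi(\hat u(m))\le d(m)+C(1+|u(m)|)$. Since $W'$ is bounded, H\"older's
inequality gives $\E h(t)\le C\sqrt\eps$. Consequently,
\[
 \frac1m\int_0^m\E D(t)\,\dd t\le\frac Cm+C\sqrt\eps\longrightarrow0.
\]
Let $\sigma$ be an independent uniform time in $[0,m]$. Then $u(\sigma)\sim\pi$
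and $D(\sigma)\to0$ in probability. As $W'$ is continuous and strictly
increasing, $\hat u(\sigma)-u(\sigma)\to0$ in probability. The same is true of
$\hat u([\sigma])-\hat u(\sigma)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) First let $w$ be as in \eqref{eq:elementary}, and let $v$ be elementary
too. A power of $x$ in $v$ can be moved to $w$ at the cost of a power of $z$.
We may thus assume that $v(x)=\prod_k(1+r_kx)^{-b_k}$, with $b_k,r_k>0$ and at
least one factor. Put $x_i=1/y_i=e^{-u_i}$ and order the coordinates. The
normalized integrand in \eqref{eq:Z} becomes a density $\pi_z$ as in
Lemma~\ref{lem:scheme}, with
\[
 -W_z'(u)=c+\frac{F(z,e^u)}{e^u},\qquad
 F(z,y)=\sum_js_j\frac{t_jy}{y+t_j}+\sum_kb_k\frac{r_kzy}{y+r_kz}.
\]
Here $c$ does not depend on $z$, $F\in\calP_2$, and $F/y$ is bounded and
strictly decreasing in $y$. Differentiating \eqref{eq:Z} gives
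\begin{equation}\label{eq:logZ}
 \frac{zZ'(z)}{Z(z)}=-N\sum_kb_k+\frac1z\int H(z,e^u)\,\pi_z(u)\,\dd u,\qquad
 H(z,y)=\sum_{i,k}b_k\frac{zy_i}{y_i+r_kz}.
\end{equation}
The function $H$ lies in $\calP_{1+N}$, is symmetric in $y$, and satisfies
$0\le H\le Cz$ for positive arguments.

Let $\eta(z,y_i;B_i)$ be the exponential of the one-particle diffusion at time
$\eps$, started at $\log y_i$. It lies in $\calP_2$ by Lemma~\ref{lem:flow}.
The transition operator of the chain $e^{\hat u(k\eps)}$ acts on symmetric
functions by
\[
 (\mathcal M_\eps H)(z,y)=\E\,H\bigl(z,\calR_\eps(\eta(z,y_1;B_1),\dots,\eta(z,y_N;B_N))\bigr).
\]
By Lemma~\ref{lem:repulsion}, and because the $B_i$ are independent and
identically distributed, $\mathcal M_\eps$ preserves the three properties of
$H$ just listed. Hence
\[
 z\longmapsto m^{-2}\sum_{0\le k<m^2}(\mathcal M_{1/m}^kH)(z,e^{u^0})
\]
belongs to $\calP_1$. By Lemma~\ref{lem:scheme} it converges, for each $z>0$, to
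the integral in \eqref{eq:logZ}. Now \eqref{eq:criterion} shows that $Z$ is HCM.

For general $v,w$, choose elementary weights converging to them locally
uniformly. Fix $z$. In the variables $u\in\calC$ the integrands are
log-concave, and their ratios to the limiting integrand tend to one uniformly
on bounded sets. The limit is integrable. So, on a large sphere about $u^0$,
the integrands are eventually at most half of their values at $u^0$.
Log-concavity then gives a common bound $Ce^{-c|u|}$. The integrals therefore
converge to $Z(z)$. For elementary weights, finiteness at one $z$ implies
finiteness at all $z$. Thus $Z$ is a pointwise limit of HCM functions.

(ii) With $v(x)=e^{-x}$, part (i) says that the Laplace transform of
$\sum_ix_i$ is HCM. The variables $x_i^{-1}$ form the ensemble with the HCM
weight $x^{-2-2\theta(N-1)}w(1/x)$.

(iii) Let $J$ be the Jacobi matrix with spectral measure
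$\sum_iq_i\delta_{x_i}$, so that $J_{11}=T$. Write $J=LL^{\mathsf T}$, where $L$
is lower bidiagonal, with diagonal entries $\sqrt{d_1},\dots,\sqrt{d_N}$ and
subdiagonal entries $\sqrt{d_1'},\dots,\sqrt{d_{N-1}'}$. For $w(x)=e^{-x}$, the
variables $d_i,d_i'$ are independent gamma variables of rate one
\citep{DumitriuEdelman}. Their sum is $\Tr J$. For a general weight, their joint
density is therefore a product of real powers of the variables times
$\det w(J)$.

Make the bijective monomial change of variables
\[
 d_i=c_i/m_i,\qquad d_i'=c_i/m_{i+1},\qquad m_1=1.
\]
Its Jacobian is a monomial, and $T=d_1=c_1$. Let $\mathbf e_i$ be the standard
basis, put $\mathbf e_{N+1}=0$, and let $f_i=\mathbf e_i+\mathbf e_{i+1}$. With
$M=\operatorname{diag}(m_1,\dots,m_N)$ we have
$J=M^{-1/2}\bigl(\sum_ic_if_if_i^{\mathsf T}\bigr)M^{-1/2}$. Hence $\det J$ is a
monomial, and for $t>0$,
\[
 \det(I+tJ)=\frac{1}{m_2\cdots m_N}
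 \det\Bigl(M+t\sum_ic_if_if_i^{\mathsf T}\Bigr).
\]
The last determinant is a nonzero polynomial in $c_1,\dots,c_N,m_2,\dots,m_N$.
Its coefficients are nonnegative by the Cauchy--Binet formula. It is stable,
because the $f_i$ form a basis, so that the matrix has positive definite
imaginary part when the variables lie in the upper half-plane. For elementary
$w$, Proposition~\ref{prop:stable} with $x_0=c_1$ shows that $T$ has an HCM
density.

For general $w$, the domination used in (i) shows that the approximating
ensembles converge in total variation. The log-concave densities of $\log T$
thus converge in $L^1$ to a density with support $\mathbb R$. They then
converge pointwise to its continuous positive version, so the density of $T$
is HCM. Its law is a GGC by (ii) with $N=1$.
\end{proof}

\section{The free limit and its converse}

The link between a diagonal entry and the $R$-transform is the rank-one
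spherical integral of \citet{GuionnetMaida}. We derive the form that we need
from a gamma--Dirichlet identity.

\begin{proof}[Proof of Theorem~\ref{thm:free}(i)]
Take $\theta=1$ and $w=e^{-NV}$, and let $L_N=N^{-1}\sum_i\delta_{x_i}$. Since
$V$ is confining and $V(e^u)$ is convex, $V(x)\ge(2+\delta)\log(1+x)-C$ for
some $\delta>0$. We use two standard consequences of the large deviation upper
bound and of the exponential tightness estimate behind it
\citep[Section~2.6.1]{AGZ}; their proofs apply unchanged on the half-line.
First, for bounded continuous $f$ on $[0,\infty)$ and $\eps>0$, the probability
that $|\int f\,\dd L_N-\int f\,\dd\mu_V|>\eps$ is eventually at most
$e^{-cN^2}$. Second, $\int\log(1+x)\,\dd L_N$ is bounded by a constant with
probability tending to one. Put
\[
 \Lambda_N(z)=-\frac1N\log\E\prod_{i=1}^N(1+zx_i)^{-1},\qquad z>0.
\]
By the second fact, $0\le\Lambda_N(1)\le C$. Hence the probability measure
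tilted by $\prod_i(1+x_i)^{-1}$ has density at most $e^{CN}$, and the first fact
holds for it too. It follows that
\begin{equation}\label{eq:Lambda}
 \Lambda_N(z)-\Lambda_N(1)\longrightarrow\int\log\frac{1+zx}{1+x}\,\mu_V(\dd x).
\end{equation}

Let $\psi_N(s)=-N^{-1}\log\E e^{-NsT}$. This function is nonnegative,
increasing and concave. By Theorem~\ref{thm:main}(iii),
\begin{equation}\label{eq:psi}
 \psi_N'(s)=a_N+\frac1N\int\frac{\tau_N(\dd t)}{s+t/N}
\end{equation}
is a Stieltjes function. Let $g_1,\dots,g_N$ be independent standard
exponential variables, independent of $x$, with average $\bar g$. The vector
$(g_i/(N\bar g))_i$ is Dirichlet and independent of $\bar g$. Therefore
\begin{equation}\label{eq:dirichlet}
 e^{-N\Lambda_N(z)}=\E e^{-z\sum_ig_ix_i}=\E e^{-N\psi_N(z\bar g)}.
\end{equation}
Choose $s_0>0$ so small that $\mathbb P(\bar g<s_0)\le e^{-(C+1)N}$. Then
\eqref{eq:dirichlet} at $z=1$ shows that $\psi_N(s_0)$ is bounded. By concavity,
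every subsequence has a further subsequence along which $\psi_N$ converges
locally uniformly on $(0,\infty)$ to some $\psi$, and $\psi_N'$ converges to the
Stieltjes function $\psi'$. Laplace's method in \eqref{eq:dirichlet} and
\eqref{eq:Lambda} give
\[
 \min_{g>0}\{g-1-\log g+\psi(zg)\}=\int\log(1+zx)\,\mu_V(\dd x)+\text{const}.
\]
Let $g$ be a minimizer for a given $z$. Differentiating in $g$ and in $z$ yields
\[
 1-\frac1g+z\psi'(zg)=0,\qquad g\psi'(zg)=\int\frac{x}{1+zx}\,\mu_V(\dd x).
\]
Thus $g=\int(1+zx)^{-1}\mu_V(\dd x)$. With $s=zg=-G_{\mu_V}(-1/z)$, the first
equation reads
\[
 \psi'(s)=\frac1s-\frac1z=R_{\mu_V}(-s).
\]
This holds for all small $s>0$. In particular $\psi'(0+)$ is finite, so the
measure representing $\psi'$ has no atom at zero and integrates $1/t$. Its
image $\nu$ under $t\mapsto1/t$ satisfies \eqref{eq:regular}. Hence $\mu_V$ is
free regular. The limit $\psi'$ does not depend on the subsequence, so the
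whole sequence \eqref{eq:psi} converges. This implies vague convergence of the
representing measures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(ii)]
All the potentials in the statement are confining, so one implication follows
from (i). For the other, put $P(x)=xV'(x)$, fix $p,\kappa>0$, and let
$W(x)=V(x)+px-\kappa\log x$. The function $xW'(x)$ has positive derivative.
Hence $W'$ has a single zero $x_0$, and $W''(x_0)>0$. Choose a disc about $x_0$
on which $W$ is holomorphic and on whose lower half $D^-$ we have
$\operatorname{Im}W'<0$.

For $c\ge1$, let $G_c$ and $R_c$ be the transforms of $\mu_{cW}$. As $xW'(x)$
increases, the support of this law is an interval
\citep[Theorem~IV.1.10]{SaffTotik}. Varying the minimizer by translations gives
$\int W'\,\dd\mu_{cW}=0$, so $x_0$ is interior to the support. On the support,
$2\int\log|x-y|\,\mu_{cW}(\dd y)-cW(x)$ is constant. By the reflection
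principle, $G_c$ continues from the upper half-plane, through the support near
$x_0$, to the function
\[
 g_c=cW'-G_c\quad\text{on }D^-.
\]
The continued function has negative imaginary part in the upper half-plane, at
the points near $x_0$ where the density is positive, and on $D^-$. By free
regularity, $R_c$ is holomorphic in the lower half-plane. The identity defining
$R_c$ therefore continues to
\[
 R_c(g_c(x))+1/g_c(x)=x,\qquad x\in D^-.
\]

Let $c\to\infty$. Since $|G_c(x)|\le1/|\operatorname{Im}x|$, we have
$g_c/c\to W'$ on $D^-$. The Stieltjes functions $\rho_c(s)=R_c(-cs)$ thus satisfy
$\rho_c(-W'(x)+o(1))\to x$. They form a normal family, and a subsequence
converges to a Stieltjes function $\rho$ with $\rho(-W'(x))=x$ on $D^-$. By
continuity this also holds for real $x<x_0$ close to $x_0$. Real analyticity
then gives $W'(\rho(s))=-s$ for all $s>0$.

Let $x_\kappa(s)$ be the unique solution of $P(x)+sx=\kappa$. We have shown that
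$x_\kappa(p+s)=\rho(s)$. Letting $p\downarrow0$, we find that $x_\kappa$ is a
Stieltjes function. Hence $sx_\kappa(s)-\kappa=-P(x_\kappa(s))$ is operator
monotone. Put $s=\kappa u$ and let $\kappa\to\infty$. Then
$x_\kappa(\kappa u)\to1/u$, so $u\mapsto-P(1/u)$ is operator monotone, and
therefore so is $P$.
\end{proof}

\section{The Matsumoto--Yor property and the gamma process}

Let $\Omega$ be the cone of real positive definite $N\times N$ matrices. For
$\kappa\in\mathbb R$ and $p,q>0$, let $\MGIG(\kappa,p,q)$ be the law on $\Omega$
with density proportional to
\[
 (\det x)^{\kappa-(N+1)/2}\exp\{-\Tr(px+qx^{-1})\}.
\]
Fix $\lambda\in\mathbb R$. Write $M_\beta=\MGIG(\lambda,1,\beta)$, and let
$\calZ(\beta)$ be the normalizing integral of $\MGIG(-\lambda,1,\beta)$. Invert
the integration variable and apply Theorem~\ref{thm:main}(i) with $\theta=1/2$
and $v(x)=e^{-x}$. This gives a measure $\tau$ on $[0,\infty)$ with
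\begin{equation}\label{eq:thorin}
 -\frac{\calZ'(\beta)}{\calZ(\beta)}=\int\frac{\tau(\dd t)}{\beta+t}.
\end{equation}
There is no constant term, since $\calZ$ is the Laplace transform of a measure
whose support contains zero. Let $\Gamma$ be the gamma random measure with
shape $\tau$, so that $\E\exp\{-\int f\,\dd\Gamma\}=\exp\{-\int\log(1+f)\,\dd\tau\}$
for $f\ge0$.

The map of \citet{NasuSakuma} is
\[
 \calT_{\alpha,\beta}(X,Y)=\Bigl(\frac\beta\alpha Y^{-1}
 +\Bigl(1-\frac\beta\alpha\Bigr)(\alpha X+Y)^{-1},\;
 X^{-1}+(\beta-\alpha)(\alpha X+Y)^{-1}\Bigr).
\]
It sends $\Omega^2$ to itself. By the matrix Matsumoto--Yor property
\citep{LetacWesolowski,LPW}, it preserves the law of $(X,Y)$ when
$X^{-1}\sim M_\alpha$ and $Y\sim M_\beta$ are independent. For $A\in\Omega$ and
an $\Omega$-valued function $Y$, we apply its second component to all $\beta$
at once:
\[
 (L_{\alpha,A}Y)(\beta)=A+(\beta-\alpha)\bigl(\alpha A^{-1}+Y(\beta)\bigr)^{-1}.
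\]
Processes are compared through their finite-dimensional distributions.

\begin{theorem}\label{thm:my}
Let $N\ge1$ and $\lambda\in\mathbb R$. There is an $\Omega$-valued process
$(Y(\beta))_{\beta>0}$, unique in law, such that
$L_{\alpha,A}Y\stackrel{\mathrm d}=Y$ whenever $\alpha>0$ and $A\sim M_\alpha$ is
independent of $Y$. It satisfies $Y(\beta)\sim M_\beta$, and
\[
 \bigl(\Tr Y(\beta)\bigr)_{\beta>0}\stackrel{\mathrm d}=
 \Bigl(\int\frac{\beta}{\beta+t}\,\Gamma(\dd t)\Bigr)_{\beta>0}.
\]
\end{theorem}

\begin{proof}
At a given $\beta$, the map $L_{\alpha,A}$ is the fractional linear map
$Y\mapsto(AY+\beta I)(Y+\alpha A^{-1})^{-1}$, with block matrix
$\bigl(\begin{smallmatrix}A&\beta I\\ I&\alpha A^{-1}\end{smallmatrix}\bigr)$.
The composition $L_{\alpha,A}L_{\alpha',A'}$ has block matrix
\[
 \begin{pmatrix}AA'+\beta I&\beta(A+\alpha'A'^{-1})\\
 A'+\alpha A^{-1}&\beta I+\alpha\alpha'(A'A)^{-1}\end{pmatrix}.
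\]
Put $(B^{-1},B')=\calT_{\alpha,\alpha'}(A^{-1},A')$ and $S=\alpha A^{-1}+A'$.
From the definition of the map,
\[
 B'S=AA'+\alpha'I,\qquad B^{-1}S=I+\alpha'(AA')^{-1},\qquad
 B'+\alpha B^{-1}=A+\alpha'A'^{-1}.
\]
The first two identities give $B'B=AA'$. It follows that $BB'=A'A$ and
$B+\alpha'B'^{-1}=S$. Hence
\[
 L_{\alpha,A}L_{\alpha',A'}=L_{\alpha',B'}L_{\alpha,B}.
\]

Fix distinct $\beta_1,\dots,\beta_k>0$. Let $\Pi_\alpha$ be the Markov kernel on
$\Omega^k$ induced by $L_{\alpha,A}$, with $A\sim M_\alpha$, on the values at
these points. If $(A,A')\sim M_\alpha\otimes M_{\alpha'}$, then $(B,B')$ has the
same law. So the kernels $\Pi_\alpha$ commute. Since
$(L_{\alpha,A}Y)(\alpha)=A$, the product $\Pi_{\beta_1}\cdots\Pi_{\beta_k}$ sends
every initial law to one and the same law. By commutation, this law is
invariant under every $\Pi_\alpha$, and it is the only such law. These laws are
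therefore consistent and define $Y$. The case $k=1$ gives
$Y(\beta)\sim M_\beta$.

For a rational function $r(t)=1+\sum_ic_i/(t+\beta_i)$ with real $c_i$, put
\[
 \Phi(r)=\E\exp\Bigl\{-\sum_i\frac{c_i}{\beta_i}\Tr Y(\beta_i)\Bigr\}\in(0,\infty].
\]
Let $\alpha>0$, and replace $Y$ by $L_{\alpha,A}Y$. The matrix $x=\alpha A^{-1}$
has the law $\MGIG(-\lambda,1,\alpha)$, and
\[
 \frac{(L_{\alpha,A}Y)(\beta)}\beta=x^{-1}+(\alpha-\beta)Q_x(\beta),\qquad
 Q_x(\beta)=\frac{x^{-1}-(x+Y(\beta))^{-1}}\beta .
\]
Consequently, $\calZ(\alpha)\Phi(r)$ equals
\[
 \E\int_\Omega(\det x)^{-\lambda-(N+1)/2}
 \exp\Bigl\{-\Tr\Bigl(x+\Bigl(\alpha+\sum_ic_i\Bigr)x^{-1}
 +\sum_ic_i(\alpha-\beta_i)Q_x(\beta_i)\Bigr)\Bigr\}\,\dd x.
\]
The coefficients appearing here are those of the partial fraction expansion
\[
 (t+\alpha)r(t)=t+\alpha+\sum_ic_i+\sum_i\frac{c_i(\alpha-\beta_i)}{t+\beta_i}.
\]
Thus $\calZ(\alpha)\Phi(r)$ depends only on the function $(t+\alpha)r(t)$.

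Now let all $c_i$ be positive. The zeros of $r$ are then real and negative, so
$r=r_k$, where $r_j(t)=\prod_{i\le j}(t+a_i)/(t+\beta_i)$ and $a_i>0$. Since
$(t+\beta_j)r_j=(t+a_j)r_{j-1}$, we get
$\calZ(\beta_j)\Phi(r_j)=\calZ(a_j)\Phi(r_{j-1})$. As $\Phi(1)=1$,
\eqref{eq:thorin} gives
\[
 \Phi(r)=\prod_{i=1}^k\frac{\calZ(a_i)}{\calZ(\beta_i)}
 =\exp\Bigl\{-\int\log r\,\dd\tau\Bigr\}
 =\E\exp\Bigl\{-\sum_i\int\frac{c_i}{t+\beta_i}\,\Gamma(\dd t)\Bigr\}.
\]
The joint Laplace transforms agree, which proves the theorem.
\end{proof}

In particular, for every real $\lambda$, the trace of $Y(\beta)$ converges in
law as $\beta\downarrow0$ to $\Gamma(\{0\})$. This is a gamma variable of shape
$\tau(\{0\})$, understood as zero when the shape vanishes.

\begin{remark}
For a single $\beta$, continued fractions for GIG laws go back to
\citet{LetacSeshadri} and, for matrices, to \citet{Bernadac}. Our construction
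of a joint invariant law from commuting kernels resembles the one for Busemann
functions in \citet{FanSeppalainen}. The invariance of $\calZ(\alpha)\Phi(r)$ is
a form of the multiplicative quasi-invariance of the gamma process
\citep{TVY}. Scalar Jacobi matrices whose spectral measure is a normalized
gamma process were found by \citet{NTT}, through beta ensembles at high
temperature.
\end{remark}

\end{document}
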